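\documentclass[12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cat}{Cat}

\begin{document}
\onecolumn
\title{Pseudo-Wigner Ensembles in Which\\ Every Matrix Obeys the Semicircular Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $N=2^m$ and odd $\delta\geqslant3$, we give an explicit coset of the extended dual BCH code of designed distance $\delta$ and an explicit way of writing its words into symmetric $N\times N$ sign matrices. The resulting ensemble is $\delta$-independent. After scaling by $1/(2\sqrt N)$, \emph{every} one of its matrices has norm at most $8\delta$ and spectrum within $33\log(32\delta)/\log N$ of the semicircular law in the Kolmogorov distance. Thus the designed distance need not grow with $N$. For fixed $\delta\geqslant5$, words with different values of a certain linear function of the leading coefficient give asymptotically free matrices. The results rest on an asymptotic formula for the moments of Hermitian matrices $(\psi(f(x,y)))$, where $\psi$ is an additive character of a finite field and $f$ is a polynomial. The formula holds when the leading form of $f$ is nondegenerate in a simple sense and a graph attached to it has no short cycles. It also yields the semicircular law, as the characteristic grows, for skew-symmetric $f$ of fixed degree at least $7$ whose leading form satisfies a Morse condition.
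\end{abstract}

\section{Introduction}
Wigner's theorem \cite{wigner} describes the spectrum of a symmetric $N\times N$ matrix built from $N(N+1)/2$ independent signs. Soloveychik, Xiang and Tarokh \cite{sxt} asked how little randomness produces the same spectrum. They filled the matrix with one random word of a dual BCH code, so that any $r$ entries of the upper triangle are independent, and matched moments up to an order proportional to $r$. To reach precision of order $1/\log N$, their method needs a designed distance of order $\log N$, hence about $\log^2N$ random bits. Its conclusion holds with high probability and cannot hold for all words, since the zero word gives a matrix of rank one.

The experiment reported in \cite{sxt} suggests that more is true. It uses designed distance $3$, so the entries are only pairwise independent, and the semicircle appears anyway. Moment matching cannot explain this. A code of fixed designed distance has only polynomially many words, so the zero word alone makes the high expected moments diverge. One has to prove cancellation in the moments of individual matrices.

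Small dual distance is known to suffice when each row is a separate, independent codeword \cite{bt,xx,cx}, but this uses fresh randomness for every row. The closest results for individual matrices concern abelian convolution operators. The eigenvalues of the circulant sign matrices of \cite{sxt2} are twisted Kloosterman sums, as observed by Chan \cite{chan}, and a theorem of Katz \cite{katz} gives their semicircular law. Forey, Fres\'an, Kowalski and Wigderson \cite{ffkw} use Kloosterman and Birch sums to obtain sparse Cayley sum graphs with semicircular spectra. In these examples the eigenvalues are known in closed form, which gives sharper norm bounds than ours and, in \cite{ffkw}, a polynomial rate. On the other hand, the entries of a circulant are not even pairwise independent. Circulants also commute, so the pairs studied in \cite{st} cannot be asymptotically free, as independent Wigner matrices are.

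Among related works, Adhikari, Lemm and Yau \cite{aly} treat matrices with polynomial phases after averaging over random parameters. Kunisky \cite{kun} reduces spectral questions on Paley graphs to cyclic sums of multiplicative characters. Wang, Lau and Zhou \cite{wlz} derandomize matrix concentration inequalities by polynomial-time algorithms.

This paper makes three contributions. First, we evaluate the moments of the matrix $(\psi(f(x,y)))$ in any characteristic, uniformly in the lower-order terms of $f$. The role of the independence order is taken by the girth of a graph that depends only on the leading form of $f$. Second, we find binary forms whose graphs have no cycles. Adding such a form to a dual BCH code, as a fixed mask, gives a pseudo-Wigner ensemble of fixed designed distance all of whose matrices are asymptotically semicircular. The simplest member is
\[
\frac1{2\sqrt N}\Big((-1)^{\tr(x^3y+xy^3)}\Big)_{x,y\in\F_N},\qquad N=2^m .
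\]
Third, for fixed designed distance at least $5$, we show that the ensemble contains $N$ matrices any bounded number of which are asymptotically free. Our filling orders are algebraic. The row-by-row order suggested in \cite{sxt} is not covered.

Section \ref{s:not} fixes the notation and Section \ref{s:poly} states the general results. The binary ensembles are constructed in Section \ref{s:bch}. Section \ref{s:cx} discusses their complexity and the associated graphs, and Section \ref{s:con} concludes. The longer proofs are in the appendices.

\section{Notation}\label{s:not}
\noindent\textbf{Spectra.} For a Hermitian matrix $\A$, let $\|\A\|$ be its spectral norm and $F_\A$ the c.d.f.\ of its eigenvalues. Let $F_{sc}$ be the c.d.f.\ with density $\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$, and put
\[
\Delta(\A)=\sup_x|F_\A(x)-F_{sc}(x)|.
\]
The $k$-th moment of $F_{sc}$ is $2^{-k}\Cat_{k/2}$, where $\Cat_n=\frac1{n+1}\binom{2n}n$ and $\Cat_{k/2}=0$ for odd $k$. As in \cite{sxt}, a uniformly distributed set of symmetric matrices with entries $\pm1/(2\sqrt N)$ is an \emph{$r$-independent pseudo-Wigner ensemble} if any $r$ entries on or above the diagonal are independent and unbiased.

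\noindent\textbf{Finite fields.} Let $q=p^a$ with $p$ prime. We write $\tr$ for the trace from a finite field to its prime field, and $\psi(x)=\exp(2\pi i\tr(x)/p)$. A polynomial $f(x,y)$ is \emph{skew} if $f(y,x)=-f(x,y)$. For $p=2$ this means symmetric. A skew $f\in\F_q[x,y]$ defines Hermitian matrices of order $N=q$,
\[
\K_f=\big(\psi(f(x,y))\big)_{x,y\in\F_q},\qquad \A_f=\K_f/(2\sqrt N).
\]
The \emph{leading form} of $f$ is its homogeneous part of highest degree.

\section{Polynomial Matrices}\label{s:poly}
\subsection{The Graph of a Leading Form}
Let $h$ be a skew form of degree $d=D+1\geqslant3$ over a field $\F$. Put
\[
u(x,y)=\frac{\partial h}{\partial x}(x,y),\qquad P(t)=u(1,t),\qquad
\tilde u(x;y,z)=\frac{u(x,y)-u(x,z)}{y-z}.
\]

\begin{definition}
The form $h$ is \emph{admissible} if $\deg P=D$ and $P'\ne0$. In that case let $\Omega$ be an algebraic closure of the field of rational functions in two variables over $\F$. The vertices of the graph $\Gamma(h)$ are the pairs $(x,\xi)\in\Omega^2$ that are algebraically independent over $\F$. Vertices $(x,\xi)$ and $(y,\xi')$ are adjacent if
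\begin{equation}\label{adj}
\xi=u(x,y),\qquad \xi'=u(y,x).
\end{equation}
\end{definition}

The equation $u(x,y)=\xi$ has $D$ distinct roots $y$, each algebraically independent of $x$. So $\Gamma(h)$ is a simple $D$-regular graph, and a neighbor of a given vertex is determined by its first coordinate. A walk with first coordinates $x_0,x_1,\dots$ is non-backtracking exactly when $\tilde u(x_i;x_{i-1},x_{i+1})=0$ at all its interior vertices. Multiplying $h$ by a nonzero constant does not change the graph, up to isomorphism.

\subsection{Moments and the Semicircular Law}
\begin{theorem}\label{t:mom}
Let $h$ be an admissible form of degree $d$ over $\F_q$ and let $k\geqslant2$. Suppose that $\Gamma(h)$ has no cycle of length at most $k$. Then every skew $f\in\F_q[x,y]$ with leading form $h$ satisfies
\[
\big|\Tr\K_f^k-\Cat_{k/2}q^{k/2+1}\big|\leqslant(4d+5)^kq^{(k+1)/2}.
\]
\end{theorem}
\begin{proof}
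See Appendices \ref{a:kos} and \ref{a:dw}.
\end{proof}

The trace is an exponential sum in $k$ variables. For even $k$ the leading form of its phase has a two-dimensional critical locus, so the usual square-root estimate does not apply. We show that the main term comes from Frobenius eigenvalues of the smallest possible $p$-adic order in a single cohomology group. A computation in characteristic $p$ bounds their number by the Catalan number, and we then construct that many eigenvectors.

\begin{theorem}\label{t:sc}
Let $h$ be an admissible form of degree $d$ over $\F_N$ whose graph has no cycles. Then every skew $f\in\F_N[x,y]$ with leading form $h$ satisfies
\[
\Delta(\A_f)\leqslant\frac{33\log(8d+12)}{\log N},\qquad \|\A_f\|\leqslant\frac{4d+5}2 .
\]
\end{theorem}
\begin{proof}
Write $\A=\A_f$ and $L=4d+5$. The $k$-th spectral moment of $2\A$ differs from $\Cat_{k/2}$ by at most $L^kN^{-1/2}$. This is Theorem \ref{t:mom} for $k\geqslant2$ and is trivial for $k=1$. Letting $k\to\infty$ through even values gives $\|2\A\|\leqslant L$.

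The Chebyshev polynomials $U_j$ are orthonormal for $F_{sc}$, and $|U_j|\leqslant j+1\leqslant2^j$ on $[-1,1]$. The recurrence $U_{j+1}=2xU_j-U_{j-1}$ shows that $U_j=\sum_kb_{jk}(2x)^k$ with $\sum_k|b_{jk}|L^k\leqslant(L+1)^j$. Hence $|\int U_j\,\dd F_\A|\leqslant(L+1)^jN^{-1/2}$ for $j\geqslant1$.

The weights of the $n$-point Gauss quadrature for $F_{sc}$ are at most $2/(n+1)$. For each $x$, the Chebyshev--Markov--Stieltjes construction \cite[\S3.41]{sz} therefore gives a polynomial $\Pi$ of degree at most $2n-2$ with
\[
\Pi\geqslant1_{(-\infty,x]}\ \text{ on }\mathbb R,\qquad \int\Pi\,\dd F_{sc}\leqslant\min\Big\{1,\ F_{sc}(x)+\frac4{n+1}\Big\}.
\]
The coefficient of $U_j$ in $\Pi$ has modulus at most $2^j$. Integrating $\Pi$ against $F_\A$, and repeating the argument for $-\A$, we get
\[
\Delta(\A)\leqslant\frac4{n+1}+(2L+2)^{2n}N^{-1/2}.
\]
This is also true for $n=0$. Take $n=\lfloor\log N/(8\log(2L+2))\rfloor$. The last term is then at most $N^{-1/4}\leqslant\log(2L+2)/\log N$.
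\end{proof}

In large characteristic the hypothesis on the graph can be replaced by a generic condition that is easy to check.

\begin{theorem}\label{t:morse}
Fix $d$. Let $f\in\F_q[x,y]$ be skew, with an admissible leading form $h$ of degree $d$. Assume one of the following:
\begin{enumerate}
\item $d\geqslant7$ and $P$ has $d-2$ distinct finite critical values in $\overline\F_q$;
\item $d\geqslant3$ and $h=x^{d-1}y-xy^{d-1}$.
\end{enumerate}
Then $\Delta(\A_f)\to0$ as the characteristic $p\to\infty$, uniformly in $q$ and $f$.
\end{theorem}
\begin{proof}
See Appendix \ref{a:gr}.
\end{proof}

For $f=x^2y-xy^2$ and $p>3$, the matrix is diagonally conjugate to a convolution operator. In that case Theorem \ref{t:morse} recovers the known equidistribution of Birch sums used in \cite{ffkw}.

\section{An Explicit Construction from BCH Codes}\label{s:bch}
\subsection{Masked Dual BCH Codes}
\begin{lemma}\label{l:bin}
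Let $Q\geqslant2$ be a power of two. Over any finite field of characteristic two, the form $h_Q=x^{Q+1}y+xy^{Q+1}$ is admissible and $\Gamma(h_Q)$ has no cycles.
\end{lemma}
\begin{proof}
See Appendix \ref{a:gr}.
\end{proof}

Let $N=2^m$ and let $\delta\geqslant3$ be odd. The dual of the extended BCH code of length $N^2$ and designed distance $\delta$ consists of the words
\[
c(z)=c_0+\tr\big(c_1z+c_3z^3+\dots+c_{\delta-2}z^{\delta-2}\big),\qquad z\in\F_{N^2},
\]
with $c_0\in\F_2$ and the other $c_j\in\F_{N^2}$. We regard a word as given by its list of coefficients. Any $\delta$ coordinates of a uniformly chosen word are independent and unbiased \cite{ms}.

Fix $\theta\in\F_{N^2}\setminus\F_N$ and let $Q$ be the least power of two with $Q\geqslant2\delta-4$. Define
\begin{equation}\label{constr}
\A_c=\frac1{2\sqrt N}\Big((-1)^{c(x+y+\theta xy)+\tr h_Q(x,y)}\Big)_{x,y\in\F_N},
\end{equation}
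where the last trace is that of $\F_N$. The element $x+y+\theta xy$ determines the unordered pair $\{x,y\}$. So the upper triangle of $\A_c$ is filled with distinct coordinates of a word in one fixed coset of the code.

\begin{theorem}\label{t:bch}
The matrices (\ref{constr}) form a $\delta$-independent pseudo-Wigner ensemble. For every word $c$,
\[
\Delta(\A_c)\leqslant\frac{33\log(32\delta)}{\log N},\qquad\|\A_c\|\leqslant8\delta .
\]
\end{theorem}
\begin{proof}
Adding a fixed mask preserves independence. Expand $\sum_{j\geqslant1}c_j(x+y+\theta xy)^j$ and take the trace of each coefficient down to $\F_N$. This shows that $c(x+y+\theta xy)=\tr g_c(x,y)$ for a symmetric $g_c\in\F_N[x,y]$ of degree at most $2\delta-4\leqslant Q$. Thus $\A_c=\A_f$ for $f=h_Q+g_c$, whose leading form is $h_Q$. Since $d=Q+2<4\delta-6$, the claim follows from Lemma \ref{l:bin} and Theorem \ref{t:sc}.
\end{proof}

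The mask matters. Without it, every matrix (\ref{constr}) with $\delta=3$ would be a scaled Hadamard matrix or would have rank one.

\subsection{Asymptotic Freeness}
Define the \emph{label} $\lambda(c)\in\F_N$ of a word to be the trace of $c_{\delta-2}\theta^{\delta-2}$ from $\F_{N^2}$ to $\F_N$. The part of $g_c$ of degree $2\delta-4$ is $\lambda(c)(xy)^{\delta-2}$.

\begin{theorem}\label{t:free}
Let $\delta\geqslant5$ and $k\geqslant2$. Let $c^{(1)},\dots,c^{(k)}$ be words, any two of which are equal or have different labels. Then
\[
\Big|\frac{2^k}N\Tr\big(\A_{c^{(1)}}\cdots\A_{c^{(k)}}\big)-\nu\Big|\leqslant\frac{(16\delta)^k}{\sqrt N},
\]
where $\nu$ is the number of non-crossing pairings of $\{1,\dots,k\}$ that pair only equal words.
\end{theorem}
\begin{proof}
See Appendices \ref{a:dw} and \ref{a:fr}.
\end{proof}

The numbers $\nu$ are the mixed moments of a free semicircular family, that is, the limiting mixed moments of independent Wigner matrices. For fixed $\delta\geqslant 5$, choosing one word for each label gives the $N$ matrices announced in the introduction.

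\subsection{Golomb Sequences}
A different filling order removes the need for a mask when $\delta=3$. The nonzero words of the simplex code of length $N^2-1$ are the shifts of a Golomb sequence. They are the functions $z\mapsto\tr(\beta z)$ on $\F_{N^2}^\times$, with $\beta\ne0$.

\begin{prop}
For $x,y\in\F_N^\times$ put $z(x,y)=xy+\theta(x^3y+xy^3)$. Different unordered pairs give different nonzero positions $z(x,y)$. For all but $N-1$ of the $N^2-1$ shifts $\beta$, the matrix with entries $(-1)^{\tr(\beta z(x,y))}/(2\sqrt{N-1})$ has $\Delta=O(1/\log N)$, with an absolute constant.
\end{prop}
\begin{proof}
The position determines $xy\ne0$ and $xy(x+y)^2$, hence $\{x,y\}$. Let $b$ and $b'$ be the traces of $\beta$ and $\beta\theta$ to $\F_N$. Then $\tr(\beta z(x,y))=\tr(b'h_2(x,y)+bxy)$, and $b'=0$ for exactly $N-1$ shifts. For the other shifts Theorem \ref{t:sc} applies. By interlacing, deleting one row and column and rescaling changes $\Delta$ by $O(1/N)$.
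\end{proof}

\section{Complexity and Quasi-random Graphs}\label{s:cx}
Given $N$ and $\delta$, a matrix (\ref{constr}) is specified by $(\delta-1)\log_2N+1$ bits. Since every choice of these bits works, no randomness is needed for the spectral guarantee. Small Kolmogorov complexity alone would say little, because a program of constant length can search through all sign matrices. Here, once the field is represented, each entry costs only $O(\delta)$ field operations and trace evaluations.

Join $x$ and $y$ when the corresponding entry of $\A_c$ is negative, allowing loops. Let $e(U,W)$ count the joined pairs in $U\times W$. The norm bound in Theorem \ref{t:bch} gives
\[
\Big|e(U,W)-\tfrac12|U||W|\Big|\leqslant8\delta\sqrt{N|U||W|}
\]
for all vertex sets $U,W$. For fixed $\delta$, every graph in the ensemble is therefore quasi-random in the sense of \cite{cgw}, with an error of the same order as for a random graph.

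\section{Conclusions}\label{s:con}
With a suitable filling order and one fixed mask, a dual BCH code of bounded designed distance gives the semicircular law for each of its words. For designed distance at least $5$, words with different labels also reproduce the joint moments of independent Wigner matrices. We have not shown that the norms tend to $1$ or that the Kolmogorov distance decays polynomially. The semicircular law for row-by-row filling at fixed designed distance also remains unproved.

\appendices
\section{The Koszul Complex of a Closed Walk}\label{a:kos}
Let $h$ and $k$ be as in Theorem \ref{t:mom}. With indices modulo $k$, put
\[
\Phi_d=\sum_{i=1}^kh(x_i,x_{i+1}),\qquad
\phi_i=\frac{\partial\Phi_d}{\partial x_i}=u(x_i,x_{i+1})-u(x_i,x_{i-1}).
\]
The first coordinates of a closed walk of length $k$ in $\Gamma(h)$ form a critical point of $\Phi_d$. The \emph{Koszul complex} consists of the polynomial differential forms over $\F_q$, with differential $\dd\Phi_d\wedge$. Give the monomial form $x^J\dd x_I$ the \emph{weight}
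\[
w=\frac{|J|+|I|}d+k-|I|\geqslant0 .
\]
The differential preserves weights. Put $w_0=k/2+1$.

A \emph{profile} of length $j$ is a sequence $\eta_1=0,\eta_2,\dots,\eta_j$ of nonnegative integers with steps $\pm1$. A \emph{Dyck profile} has length $k$ and $\eta_k=1$. We complete it by a $k$-th step to $\eta_{k+1}=0$. If step $i$ goes down, we pair it with step $i^-$, where $i^-$ is the last index before $i$ with $\eta_{i^-}=\eta_i-1$. This identifies the Dyck profiles with the $\Cat_{k/2}$ non-crossing pairings. Paired steps have opposite parities.

Fix a Dyck profile $\eta$ and let $n=k/2-1$. Let $\ell_1,\dots,\ell_n$ be the linear forms $x_{i+1}-x_{i^-}$ attached to the down steps $i<k$, and let $\Lambda_\eta$ be their common zero set. On $\Lambda_\eta$, paired steps traverse the same edge in opposite directions.

The $\ell_b$ and the variables not reached by a down step form a coordinate system over $\mathbb Z$. For a power series $\Psi$, let $\Psi|_b$ be the result of setting $\ell_1=\dots=\ell_b=0$ in these coordinates. Put $\Psi^{(b)}=\Psi|_{b-1}-\Psi|_b$, which is divisible by $\ell_b$, and write $\Psi|_\eta=\Psi|_n$. Define
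\[
\omega_\eta(\Psi)=\bigwedge_{b=1}^n\frac{\dd\ell_b}{\ell_b}\wedge\dd\Psi^{(b)}
=\bigwedge_{b=1}^n\dd\ell_b\wedge\dd\big(\Psi^{(b)}/\ell_b\big).
\]
This is a closed $(k-2)$-form, and
\begin{equation}\label{om}
\dd\Psi\wedge\omega_\eta(\Psi)=\dd(\Psi|_\eta)\wedge\omega_\eta(\Psi).
\end{equation}
Since $\Phi_d|_\eta=0$, the form $\bar\omega_\eta=\omega_\eta(\Phi_d)$ is a Koszul cocycle. Its weight is $w_0$.

A \emph{walk of profile $\eta$} is a closed walk $v_1,\dots,v_k,v_1$ in $\Gamma(h)$ that keeps track of a non-backtracking path from $v_1$. It extends this path at each up step and retraces its last edge at each down step. Such walks exist because $D\geqslant2$. By the girth assumption, $v_i$ is at distance $\eta_i$ from $v_1$.

\begin{lemma}\label{l:tri}
Let $z\in\Lambda_\eta(\Omega)$ be the critical point given by a walk of profile $\eta$.
\begin{enumerate}
\item $\bar\omega_{\eta'}(z)=0$ unless $\eta\leqslant\eta'$ pointwise.
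\item $\bar\omega_\eta(z)\ne0$. Moreover, $(\dd g\wedge\bar\omega_\eta)(z)\ne0$ if $g$ is a polynomial over $\F_q$ and $\mathfrak d(g(z))\ne0$ for a derivation $\mathfrak d$ of a field containing the coordinates of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the coordinates attached to $\eta'$, write $\Phi_d=\sum\ell_b\chi_b$ with $\chi_b=\Phi_d^{(b)}/\ell_b$. At $z$ we have $\sum(\ell_b\dd\chi_b+\chi_b\dd\ell_b)=0$. If $z\notin\Lambda_{\eta'}$, this is a nontrivial relation between the factors of $\bar\omega_{\eta'}(z)$. If $z\in\Lambda_{\eta'}$, induction shows that the walk retraces the paired edge at every down step of $\eta'$. Its distances from $v_1$ are then bounded by $\eta'$. This proves 1).

For $\eta'=\eta$, the same relation gives $\chi_b(z)=0$. The Hessian of $\Phi_d$ at $z$ is therefore $\sum(\dd\ell_b\otimes\dd\chi_b+\dd\chi_b\otimes\dd\ell_b)$. Its submatrix with rows $2,\dots,k-1$ and columns $3,\dots,k$ is triangular, with nonzero diagonal entries $u_y(z_i,z_{i+1})$. So the Hessian has rank at least $2n$, and the $2n$ covectors are independent. Finally, $\mathfrak dz$ lies in the kernel of the Hessian. It is thus annihilated by all these covectors, but not by $\dd g$.
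\end{proof}

\begin{lemma}\label{l:kos}
The Koszul cohomology vanishes in degrees below $k-2$, and also in degree $k-2$ if $k$ is odd. If $k$ is even, all weights in degree $k-2$ are at least $w_0$, and the classes $[\bar\omega_\eta]$ form a basis of the part of weight $w_0$.
\end{lemma}
\begin{proof}
Put $R_j=\F_q[x_1,\dots,x_j]/(\phi_2,\dots,\phi_{j-1})$. For $1<i<k$, the polynomial $\phi_i$ is monic in $x_{i+1}$ up to a constant. Hence $\phi_2,\dots,\phi_{k-1}$ is a regular sequence. The cohomology therefore vanishes below degree $k-2$, and in degree $k-2$ it is the annihilator of $(\phi_1,\phi_k)$ in $R_k$. The isomorphism takes the coefficient of $\dd x_2\wedge\dots\wedge\dd x_{k-1}$. Weight $w_0$ corresponds to polynomial degree $(D-1)(k/2-1)$.

We filter $R_k$ in a way that resembles the standard filtration of a Bott--Samelson bimodule \cite{soe}. Put $v_1=(x_1,u(x_1,x_2))$ and $v_i=(x_i,u(x_i,x_{i-1}))$ for $i\geqslant2$. We claim that $R_j$ has a graded filtration with one subquotient for each profile $\eta$ of length $j$, with these properties:
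\begin{itemize}
\item The subquotient is a graded quotient ring $S_\eta$ of $R_j$, with degrees raised by $D-1$ for each down step.
\item $S_\eta$ is finite and free over $R_2=\F_q[x_1,x_2]$.
\item Over $S_\eta$ there is a path from $v_1$ to $v_j$ with $\eta_j$ edges, made of some of the $v_i$. Its consecutive terms satisfy (\ref{adj}), and its first coordinates $y_i$ satisfy $\tilde u(y_i;y_{i-1},y_{i+1})=0$.
\end{itemize}
This is clear for $j=2$. As $R_{j+1}$ is free over $R_j$, it inherits a filtration with subquotients $S'=S_\eta[x_{j+1}]/(\phi_j)$. If $\eta_j=0$, we keep $S'$ and extend the path by $v_{j+1}$. Otherwise let $y$ be the first coordinate of the term preceding $v_j$ in the path. Over $S_\eta$ we have $\phi_j=(x_{j+1}-y)\,\tilde u(x_j;y,x_{j+1})$, which gives the exact sequence
\[
0\to S_\eta[x_{j+1}]/(x_{j+1}-y)\xrightarrow{\ \tilde u\ }S'\to S_\eta[x_{j+1}]/(\tilde u)\to0 .
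\]
The left term is the down step. There $v_{j+1}$ equals the preceding term, and we shorten the path. The right term is the up step, where we extend it. This proves the claim.

Suppose that $(\phi_1,\phi_k)$ annihilates a nonzero element of some $S_\eta$, with $\eta$ of length $k$. By freeness, this ideal is proper in $S_\eta\otimes_{R_2}\F_q(x_1,x_2)$. So some homomorphism $S_\eta\to\Omega$ is injective on $R_2$ and kills $\phi_1$ and $\phi_k$. We obtain a non-backtracking path of length $\eta_k\leqslant k-1$ in $\Gamma(h)$ whose endpoints are adjacent. The girth assumption forces $\eta_k=1$.

Taking annihilators is left exact, so only Dyck profiles contribute. There are none for odd $k$. For even $k$, each contributes nothing below degree $(D-1)(k/2-1)$ and at most one dimension in that degree. Finally, coboundaries vanish at critical points, so Lemma \ref{l:tri} shows that the classes $[\bar\omega_\eta]$ are independent.
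\end{proof}

\section{Proof of Theorem \ref{t:mom}}\label{a:dw}
We set up Theorems \ref{t:mom} and \ref{t:free} together. Let $f_1,\dots,f_k$ all equal $f$ in the first case, and let $f_i=h_Q+g_{c^{(i)}}$ in the second. Put
\[
\Phi=\sum_{i=1}^kf_i(x_i,x_{i+1}),\qquad \Sigma_t=\sum_{x\in\F_{q^t}^k}\psi(\Phi(x)).
\]
Then $\Sigma_1=\Tr(\K_{f_1}\cdots\K_{f_k})$. Every $\Sigma_t$ is real: it is the trace of a power of a Hermitian matrix in the first case, and an integer in the second. Call a Dyck profile \emph{compatible} if paired steps carry equal polynomials, and let $\nu$ count these profiles. We must show that
\begin{equation}\label{goal}
|\Sigma_1-\nu q^{w_0}|\leqslant(4d+5)^kq^{(k+1)/2}.
\end{equation}
We may drop the constant terms of the $f_i$. They occur only for $p=2$, and they multiply $\Sigma_1$ by a sign which is $+1$ if $\nu>0$.

We use Dwork's theory \cite{dw} and compare it with a Koszul complex, following Adolphson and Sperber \cite{as}. The idea of combining complex and $p$-adic bounds on the same eigenvalues appears in the introduction of \cite{ked}.

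\subsection{Dwork's Complex}
Normalize $\ord p=1$. Let $E(t)=\exp(\sum_{i\geqslant0}t^{p^i}/p^i)\in\mathbb Z_p[[t]]$, and let $\gamma$ be a zero of $\sum_it^{p^i}/p^i$ of order $1/(p-1)$. Then $E(\gamma)$ is a primitive $p$-th root of unity. Identify $\overline{\mathbb Q}_p$ with $\CC$ so that $E(\gamma)=e^{2\pi i/p}$. The partial sums $\gamma_l=\sum_{i\leqslant l}\gamma^{p^i}/p^i$ satisfy
\[
\ord\gamma_l\geqslant\frac{p^{l+1}}{p-1}-l-1 .
\]
We work over the fraction field of $\mathcal O=W(\F_q)[\gamma^{1/d}]$. Let $\pp$ be the maximal ideal of $\mathcal O$, and let $\sigma$ be the Frobenius automorphism fixing $\gamma^{1/d}$.

Write the $i$-th summand of $\Phi$ as $f_i(x_i,x_{i+1})$ for odd $i$ and as $-f_i(x_{i+1},x_i)$ for even $i$. Expand it into terms $\pm cx^J$, where $c$ is a coefficient of $f_i$, without collecting terms. With $\hat c$ the Teichm\"uller lift, define
\[
H=\sum_{\text{terms}}\pm\sum_{l\geqslant0}\gamma_l(\hat cx^J)^{p^l},\qquad
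G=\prod_{\text{terms}}E(\gamma\hat cx^J)^{\pm1}=e^{H(x)-H^\sigma(x^p)} .
\]
Paired steps have opposite parities, so
\begin{equation}\label{van}
H|_\eta=0\quad\text{and}\quad G|_\eta=1\qquad\text{for compatible }\eta .
\end{equation}
Let $U$ be $\sigma^{-1}$ composed with the trace of differential forms along $x\mapsto x^p$. Explicitly,
\[
U\Big(cx^J\frac{\dd x_I}{x_I}\Big)=p^{k-|I|}\sigma^{-1}(c)\,x^{J/p}\frac{\dd x_I}{x_I}
\]
if $p\mid J$, and the result is zero otherwise. As $U$ commutes with $\dd$, the operator $\alpha=U\circ G=e^{-H}Ue^H$ commutes with $\nabla=\dd+\dd H\wedge$.

Let $H^j_{\rm rig}$ be the cohomology of $\nabla$ on overconvergent forms, that is, forms converging on some polydisc of radius greater than one. It is the rigid cohomology of an overconvergent $F$-isocrystal of rank one whose Frobenius eigenvalues at closed points are roots of unity. The operator $\alpha^a$ is $q^k$ times the inverse of Frobenius. We use the following published results.
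\begin{itemize}
\item[(F1)] The spaces $H^j_{\rm rig}$ are finite-dimensional, $\alpha^a$ is invertible on them, and $\Sigma_t=\sum_{j=0}^k(-1)^j\Tr(\alpha^{at}\mid H^j_{\rm rig})$. This is finiteness and Poincar\'e duality \cite{ked2}, together with the trace formula \cite{els}.
\item[(F2)] The eigenvalues of $\alpha^a$ on $H^j_{\rm rig}$ have modulus at most $q^{k-j/2}$. This is the $p$-adic Weil II theorem \cite{ked}.
\item[(F3)] After cancellation in (F1), at most $(4d+5)^k$ eigenvalues remain, counted with multiplicity \cite{bom}. The modulus of each is an integer power of $\sqrt q$ \cite{del}.
\end{itemize}

\subsection{A Family of Norms}
Put $X=\gamma^{1/d}x$ and give $X^J\dd X_I$ the weight defined in Appendix \ref{a:kos}. For $0\leqslant\eps\leqslant1$ and a formal sum $z=\sum c_{J,I}X^J\dd X_I$, set
\[
\val_\eps z=\inf_{J,I}\big(\ord c_{J,I}-\eps\,w(X^J\dd X_I)\big).
\]
Let $\BB_\eps$ be the Banach space of forms for which the quantity in parentheses tends to infinity. Its elements are overconvergent in $x$. From now on coefficients and congruences refer to the variables $X$.

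The series $G$ has coefficients in $\mathcal O$. Also, $U$ sends $X^{pJ}\dd X_I/X_I$ to $p^{k-|I|}\gamma^{(p-1)|J|/d}X^J\dd X_I/X_I$. The order of this coefficient equals the weight of the image. Hence
\begin{equation}\label{hodge}
\val_1(\alpha z)\geqslant\val_0z .
\end{equation}
In particular $\alpha$ acts continuously on $\BB_\eps$ for $0<\eps<1$.

Consider the part of $\dd H$ coming from an index $l$ and a monomial of degree $|J|=sd$, where $0<s\leqslant1$. Multiplication by it shifts weights by $p^ls-1$. Differentiation supplies a factor $p^l$, so its coefficients have order at least
\begin{equation}\label{est}
l+\ord\gamma_l-\frac{p^ls}{p-1}\ \geqslant\ p^l-1+\frac{p^l(1-s)}{p-1}.
\end{equation}
The terms with $l=0$ and $s=1$ add up to a lift of $\dd\Phi_d$. Call an operator \emph{small} if, for each $\eps\in(0,1)$, it acts on $\BB_\eps$ and raises $\val_\eps$ by a positive constant. By (\ref{est}), multiplication by the sum of the other terms is small. So is $\dd$, which lowers weights by one.

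Choose a basis of the Koszul complex, homogeneous in degree and weight, consisting of three sets. The first represents the cohomology, and the differential maps the second bijectively onto the third. Lift this basis to $\mathcal O$, weight by weight. Let $\partial$ map the lifted second set to the lifted third set in the same way, and let $\Theta$ be the inverse map. Extend both by zero. Let $\HH$ be the closed span of the lifted first set, with projection $\pi$. Then $1-\pi=\partial\Theta+\Theta\partial$, and $M=\nabla-\partial$ is small.

The homological perturbation lemma \cite{cr} now says that
\begin{equation}\label{hpl}
\iota=\sum_{j\geqslant0}(-\Theta M)^j\big|_\HH,\qquad \rho=\pi\sum_{j\geqslant0}(-M\Theta)^j
\end{equation}
are mutually inverse homotopy equivalences between $(\HH,\nabla')$ and $(\BB_\eps,\nabla)$, where $\nabla'=\rho\nabla\iota$. The matrices of $\iota,\rho,\nabla'$ do not depend on $\eps$, and these operators do not decrease $\val_\eps$ for $0<\eps<1$. Passing to the limit in each matrix entry shows that they do not decrease $\val_0$ or $\val_1$ either. The weight-preserving blocks of $\rho$ and $\pi$ agree modulo $\pp$.

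Write $\BB=\BB_{1/2}$. By Lemma \ref{l:kos}, $H^j(\BB)=0$ for $j<k-2$, and $H^{k-2}(\BB)$ is the kernel of $\nabla'$ on $\HH^{k-2}$. On this kernel $\alpha$ acts as $T=\rho\alpha\iota$, and (\ref{hodge}) gives
\begin{equation}\label{T}
\val_1(Tz)\geqslant\val_0z .
\end{equation}

\subsection{An Upper Bound}
Suppose that the coefficient of $x^J$ in a form has order at least $b|J|/d-O(1)$, with $b>0$. Applying $\alpha$ replaces $b$ by $p\min\{b,1/(p-1)\}$. So some power of $\alpha$ carries any given overconvergent form into $\BB$. By (F1), the map $H^j(\BB)\to H^j_{\rm rig}$ is therefore onto, and each element of its kernel is killed by a power of $\alpha$.

Consequently $H^j_{\rm rig}=0$ for $j<k-2$. If $k$ is odd then $H^{k-2}_{\rm rig}=0$ too, and (\ref{goal}) follows from (F1)--(F3). Assume from now on that $k$ is even.

Let $V\subset H^{k-2}(\BB)\subset\HH^{k-2}$ consist of the elements killed by some polynomial in $T^a$ with nonzero constant term. Then $V\to H^{k-2}_{\rm rig}$ is injective. It is also onto: lift a basis and apply a high power of $T^a$.

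All weights in $\HH^{k-2}$ are at least $w_0$. By (\ref{T}), the operator $p^{-w_0}T$ preserves integral vectors, and modulo $\pp$ its image lies in weight $w_0$. Apply this to the lattice $\{z\in V:\val_0z\geqslant0\}$. The eigenvalues of $q^{-w_0}T^a$ on $V$ are $p$-adically integral, and the subspace $V_0$ belonging to the unit eigenvalues satisfies
\begin{equation}\label{ub}
\dim V_0\leqslant\Cat_{k/2}.
\end{equation}

\subsection{Eigenvectors}
For any Dyck profile let $\omega_\eta=\omega_\eta(H)$, formed in the variables $X$. Each $\dd H^{(b)}$ is a difference of two pullbacks of $\dd H$ by integral linear maps, so it obeys (\ref{est}). In (\ref{est}) the order is at least the weight shift, and it is positive unless $l=0$ and $s=1$. Therefore
\begin{equation}\label{omest}
\val_0\omega_\eta\geqslant0,\qquad\val_1\omega_\eta\geqslant-w_0,\qquad\omega_\eta\equiv\bar\omega_\eta\pmod\pp .
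\end{equation}
In particular $\omega_\eta\in\BB$. By Lemma \ref{l:kos}, the parts of weight $w_0$ of the vectors $\rho\omega_\eta$ form an $\mathcal O$-basis of the integral vectors of that weight in $\HH^{k-2}$.

\begin{lemma}\label{l:eig}
If $\eta$ is compatible, then $\nabla\omega_\eta=0$ and $\alpha[\omega_\eta]=p^{w_0}[\omega_\eta]$ in $H^{k-2}(\BB)$.
\end{lemma}
\begin{proof}
The first claim follows from (\ref{om}) and (\ref{van}). For the second we identify $\omega_\eta$ with the Gysin class of $\Lambda_\eta$.

For $B\subset[n]=\{1,\dots,n\}$ put $\ell_B=\prod_{b\in B}\ell_b$. Let $\BB(B)$ consist of the forms $z$ with $\ell_Bz\in\BB$ and $\ell_B\dd z\in\BB$. These are the forms with logarithmic poles along the $\ell_b$, $b\in B$. The operator $\nabla$ preserves $\BB(B)$. So does $\alpha$, because it commutes with $\nabla$, $\ell_B(x)\alpha z=\alpha(\ell_B(x^p)z)$, and $\ell_B(x)$ divides $\ell_B(x^p)$.

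Let $\mathcal Q$ be the quotient of $\BB([n])$ by the sum of the other $\BB(B)$. The \v Cech sequence
\[
0\to\BB\to\bigoplus_{|B|=1}\BB(B)\to\dots\to\BB([n])\to\mathcal Q\to0
\]
is exact, as one checks monomial by monomial in the coordinates attached to $\eta$. Its iterated connecting map $H^n(\mathcal Q)\to H^{2n}(\BB)$ commutes with $\alpha$. Put
\[
\tau_B=\bigwedge_{b\in B}\frac{\dd\ell_b}{\ell_b}\wedge\bigwedge_{b\notin B}\Big(\frac{\dd\ell_b}{\ell_b}\wedge\dd H^{(b)}\Big)\in\BB(B).
\]
Since $H=\sum_bH^{(b)}$, the form $\nabla\tau_B$ is the alternating sum of the $\tau_{B\setminus\{b\}}$, $b\in B$. So the connecting map sends the class of $\tau=\tau_{[n]}$ to $\pm[\tau_\emptyset]=\pm[\omega_\eta]$.

By (\ref{van}), $G-1=\sum\ell_bG_b$ with integral series $G_b$. The form $\ell_bG_b\tau$ has no pole along $\ell_b$, and $U$ maps it into $\BB([n]\setminus\{b\})$ by the divisibility argument above. Hence $\alpha\tau=U\tau$ in $\mathcal Q$. The differences $\ell_b=X_{i_b}-X_{j_b}$ correspond to the edges of a forest. Summing over all multiplications $\zeta$ of the coordinates by $p$-th roots of unity therefore gives
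\[
\sum_\zeta\zeta^*\tau=p^{k-n}\bigwedge_{b=1}^n\frac{\dd(x_{i_b}^p-x_{j_b}^p)}{x_{i_b}^p-x_{j_b}^p}.
\]
Thus $U\tau=p^{k-n}\tau=p^{w_0}\tau$, and the lemma follows.
\end{proof}

\subsection{End of the Proof}
We have found $\nu$ independent vectors in $V_0$ on which $T^a$ acts as $q^{w_0}$. We need the matching bound
\begin{equation}\label{need}
\dim V_0\leqslant\nu .
\end{equation}
In Theorem \ref{t:mom} all profiles are compatible, so this is (\ref{ub}). For Theorem \ref{t:free} it is proved in Appendix \ref{a:fr}.

Let $\beta$ be an eigenvalue in (F1) with $|\beta|>q^{(k+1)/2}$. By (F2) it occurs only in degree $k-2$, so it does not cancel. By (F2) and (F3), $|\beta|=q^{w_0}$. Since all $\Sigma_t$ are real, $\bar\beta$ is another such eigenvalue. Both $q^{-w_0}\beta$ and $q^{-w_0}\bar\beta$ are $p$-adically integral, and their product is $1$. So $q^{-w_0}\beta$ is a unit, and $\beta$ belongs to $V_0$.

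By (\ref{need}), the eigenvalues of modulus greater than $q^{(k+1)/2}$ are thus exactly $\nu$ copies of $q^{w_0}$. Bounding the others by (F3) proves (\ref{goal}).\hfill$\square$

\section{Proof of Theorem \ref{t:free}}\label{a:fr}
Since $4d+5<16\delta$, it remains to prove (\ref{need}). Here $p=2$ and $d=Q+2$. Put $j=\delta-2$ and $e=2j$, and let $\lambda_i$ be the label of $c^{(i)}$. The polynomial $\Phi-\Phi_d$ has degree at most $e$, and its part of degree $e$ is
\[
\Phi_e=\sum_i\lambda_i(x_ix_{i+1})^j .
\]
We have $Q<2e$, and both numbers are multiples of $4$ because $\delta\geqslant5$. Hence $d<2e$, and $\kappa=1-e/d$ lies in $(0,1/2)$. Put $\varpi=\gamma^\kappa$, an element of order $\kappa$.

Write $H=H_0+H_1$, where $H_0$ comes from the leading forms. By (\ref{est}), $\dd H_1$ is divisible by $\varpi$, and $\varpi^{-1}\dd H_1\equiv\dd\Phi_e\pmod\pp$. The operators $\dd$ and $\dd H_0\wedge$ shift weights by integers. Formula (\ref{hpl}) then shows that every matrix entry of $\nabla'$ between weights that are incongruent modulo $1$ is divisible by $\varpi$.

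Take $z\in V_0$ with $\val_0z\geqslant0$. The operator $q^{-w_0}T^a$ is an automorphism of the lattice of such vectors, so (\ref{T}) gives $\val_1z\geqslant-w_0$. There are unique $b_\eta\in\mathcal O$ such that
\[
z'=z-\sum_\eta b_\eta\,\rho\omega_\eta
\]
has no component of weight $w_0$. By (\ref{omest}), the coefficients of $z'$ of weight $w$ have order at least $w-w_0>0$. In particular the residues $\bar b_\eta$ determine $z$ modulo $\pp$. It suffices to show that $\bar b_\eta=0$ for every incompatible $\eta$.

Consider the component of $\nabla'z'$ of weight $w_0-\kappa$. A weight $w>w_0$ that is congruent to $w_0-\kappa$ modulo $1$ contributes terms of order at least $w-w_0\geqslant1-\kappa>\kappa$. Any other weight contributes terms of order at least $\kappa+w-w_0>\kappa$. So this component vanishes modulo $\varpi\pp$.

On the other hand, $\nabla'z=0$, and $H_0|_\eta=0$ for all $\eta$. By (\ref{om}),
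\[
\nabla'z'=-\sum_\eta b_\eta\,\rho\big(\dd(H_1|_\eta)\wedge\omega_\eta\big).
\]
Divide by $\varpi$, reduce modulo $\pp$, and take the component of weight $w_0-\kappa$. We find that the Koszul cocycle
\begin{equation}\label{obs}
\sum_\eta\bar b_\eta\,\dd(\Phi_e|_\eta)\wedge\bar\omega_\eta
\end{equation}
is a coboundary. It therefore vanishes at every critical point of $\Phi_d$. Compatible profiles contribute nothing to it.

Suppose that $\bar b_\eta\ne0$ for some incompatible $\eta$, and choose such an $\eta$ maximal in the pointwise order. Choose paired steps $i<i'$ with $\lambda_i\ne\lambda_{i'}$ such that all pairs nested between them have equal labels. Take a walk of profile $\eta$ and write $v_i=(x,\xi)$.

At step $i$ there are at least $Q>j$ choices of the next vertex. So two of them have first coordinates $y,y'$ with $y^j\ne y'^j$. Complete these choices to two walks of profile $\eta$ that agree outside the steps $i,\dots,i'$. The values of $\Phi_e$ at the two critical points differ by
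\[
(\lambda_i+\lambda_{i'})\,x^j(y^j+y'^j)\ne0 .
\]
All coordinates of both walks lie in the separable closure of $\F_q(x,\xi)$. Let $\mathfrak d$ be the derivation of that field with $\mathfrak dx=0$ and $\mathfrak d\xi=\xi$. From $\xi=y(x+y)^Q$ we get $\mathfrak dy=y$, and likewise $\mathfrak dy'=y'$. As $j$ is odd, $\mathfrak d$ maps the displayed difference to itself.

Hence $\mathfrak d$ does not kill the value of $\Phi_e$ at one of the two points. Both points lie on $\Lambda_\eta$, where $\Phi_e=\Phi_e|_\eta$. By Lemma \ref{l:tri}, the term $\eta$ of (\ref{obs}) is nonzero at that point, while all other terms vanish there by maximality. This contradiction proves (\ref{need}).\hfill$\square$

\section{Absence of Cycles}\label{a:gr}
\begin{proof}[Proof of Lemma \ref{l:bin}]
Here $P(t)=t+t^{Q+1}=t(1+t)^Q$, so $h_Q$ is admissible. Let $\F=\overline\F_2$ and $R(s,t)=(P(s)-P(t))/(s-t)$. Along a non-backtracking walk the ratios $t_i=x_i/x_{i-1}$ are transcendental over $\F$ and satisfy
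\begin{equation}\label{rec}
R(1/t_i,t_{i+1})=0 .
\end{equation}
We claim that for every sequence $t_1,\dots,t_n$ of transcendental elements satisfying (\ref{rec}), the polynomial $R(1/t_n,t)$, of degree $Q$ in $t$, is irreducible over $\F(t_1,\dots,t_n)$. This excludes cycles, because a cycle gives $t_1\cdots t_{n+1}=1$.

We prove the claim by exhibiting a totally ramified place, as is done for recursive towers of function fields \cite{gs}. If the claim holds for shorter sequences, then all sequences of length $n$ are conjugate over $\F$, and it is enough to check one. So it suffices to construct a left-infinite solution $\dots,t_{-2},t_{-1},t_0$ of (\ref{rec}) in
\[
\mathcal M=\bigcup_{b\text{ odd}}\F((Z^{1/b})),
\]
with nonconstant terms, such that $R(1/t_0,t)$ is irreducible over $\mathcal M$. Give $Z$ valuation $1$.

Put $t_{-2}=1/(1+Z)$. Suppose $t_i=1+b$, where $b\ne0$ has positive valuation. The equation $R(t_i+y,t_i)=0$ reads $y^{Q-1}(t_i+y)=b^Q$. Since $Q-1$ is odd, Hensel's lemma gives a solution $y\in\mathcal M$ of positive valuation. Put $t_{i-1}=1/(t_i+y)$. It has the same shape as $t_i$, because $P(t_i+y)=P(t_i)\ne0$. This defines all $t_i$ with $i\leqslant-2$.

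Let $w=P(1+Z)=Z^Q(1+Z)$, and let $t_{-1}=w+O(w^2)$ be the root of $P(t)=w$ near zero. We have $1/P(1/s)=\varphi(s)^{Q+1}$, where $\varphi(s)=s(1+s^Q)^{-1/(Q+1)}$ is invertible under composition. Choose $\zeta\ne1$ with $\zeta^{Q+1}=1$, and put
\[
s=\varphi^{-1}(\zeta\varphi(t_{-1})),\qquad t_0=1/s .
\]
Then (\ref{rec}) holds for all $i<0$, and $P(s)=\zeta w+O(w^2)$.

The roots of $R(s,t)$ are the $Q$ solutions of $P(t)=P(s)$ near $1$. Write one of them as $1+W$, and let $\mu^Q=\zeta$, so that $\mu\ne1$. Then $W$ has valuation $1$, and
\[
(W+\mu Z)^Q=W^{Q+1}+\zeta Z^{Q+1}+O(Z^{2Q}).
\]
It follows that $W=\mu Z$ to leading order. The right side then has leading term $\zeta(\mu+1)Z^{Q+1}$, so $W+\mu Z$ has valuation $1+1/Q$. Valuations in $\mathcal M$ have odd denominators. Hence $[\mathcal M(W):\mathcal M]\geqslant Q$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:morse}]
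Let $Y_n$ be the variety of cyclic sequences $(x_i)_{i\in\mathbb Z/n}$ with $\tilde u(x_i;x_{i-1},x_{i+1})=0$ for all $i$. Its projection to the $(x_0,x_1)$-plane is finite. The graph has a cycle of length at most $k$ if and only if this projection is dominant, equivalently surjective, for some $3\leqslant n\leqslant k$. Over an algebraically closed field this is a first-order condition on the coefficients of $h$, and so are the hypotheses of the theorem.

We show that there are no cycles over $\CC$. By the Lefschetz principle, there are then no cycles of length at most $k$ when $p>p_0(d,k)$. Theorem \ref{t:mom} and the method of moments finish the proof.

In case 2), $\tilde u(1;s,t)=D-\sum_{i+j=D-1}s^it^j$ has no zero with $|s|<1$ and $|t|\leqslant1$. So $|x_0|<|x_1|$ would force $|x_0|<|x_1|<|x_2|<\cdots$ on $Y_n$, which is impossible. The projection is not surjective.

In case 1), the Galois group of $P(t)-w$ over $\CC(w)$ is transitive and generated by transpositions, so it is $S_D$, with $D\geqslant6$. We use a dichotomy modelled on one for groups acting on trees \cite{bm}. Work on the universal covering tree of a component of $\Gamma(h)$. For a directed edge $vv'$ put $t_{vv'}=x_{v'}/x_v$. The $D$ ratios at $v$ are the roots of $P(t)=w_v$, where $w_v=\xi_v/x_v^D$. Let $F_v$ be the field they generate over $\CC$.

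For a path $v_0,\dots,v_n$ in the tree, put $M_0=\CC(t_{v_0v_1})$ and $M_i=M_{i-1}F_{v_i}$. Each extension $M_i/M_{i-1}$ is Galois. So the group $\mathrm{Gal}(F_{v_0}M_n/M_n)$ is subnormal in $S_{D-1}$. It is therefore either trivial or transitive on the $D-1$ extensions of the path beyond $v_0$.

Suppose the component has a cycle. The product of the ratios around it is $1$, so the group of some path has a fixed point and is trivial. Let $n$ be the least length of a path with trivial group. Transitivity for shorter paths shows that the ratio sequences of all paths of length $n$ are conjugate. Hence $F_{v_0}\subset F_{v_1}\cdots F_{v_n}$ for every such path.

The compositum $\mathcal E$ of all the $F_v$ is thus generated by those in one ball of radius $n$. It is the function field of a smooth projective curve, and it is Galois over each $\CC(w_v)$. By the Riemann--Hurwitz formula, the genus $g$ of $F_v$ satisfies
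\[
2g-2=D!\Big(\frac{D-1}2-1-\frac1D\Big)>0 .
\]
So $\mathrm{Aut}(\mathcal E/\CC)$ is finite, and its point stabilizers are cyclic.

Choose a point $z$ of the curve at which some ratio equals a critical point of $P$. Let $m_v$ be the ramification index of $w_v$ at $z$. Put $m_v'=m_v$ if $w_v(z)$ is finite, and $m'_v=m_v/D$ otherwise. Skewness gives $P'(t)=-t^{D-1}P'(1/t)$. Thus $P$ has the same local degree at $t$ and $1/t$ for $t\ne0,\infty$, and its local degrees at $0$ and $\infty$ are $1$ and $D$. It follows that $m'_v=m'_{v'}$ along every edge. By the choice of $z$ this common value is even, so every $m_v$ is even.

The unique involution in the stabilizer of $z$ therefore lies in every $\mathrm{Gal}(\mathcal E/\CC(w_v))$, and it fixes every $w_v$. The function $P(1/t)$ has its only pole at $0$, whereas the fiber of $P$ through $0$ contains other points. So $P(1/t)\notin\CC(P(t))$. Since $S_D$ is primitive, $\CC(P(t),P(1/t))=\CC(t)$. The involution thus fixes every ratio and hence all of $\mathcal E$, a contradiction.
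\end{proof}

\end{document}
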